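\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,booktabs,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Leaky Spectral Gates:\\ Water-Filling and Sharp Rank Laws\\ for Non-Commuting Kernel Flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-supervised kernel flow of Li and Huang balances a label drive against a graph Laplacian. When the label Gram matrix commutes with the Laplacian, the steady state obeys a gate: a mode is learned exactly when its signal-to-cost ratio $g_i$ exceeds one. We ask what remains of this gate without commutation. It turns out to leak, in one direction only, and we determine by how much.

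First, the water-filling formula becomes a log-majorization law, which characterizes the attainable kernel spectra with distinct nonzero eigenvalues. If $n$ ratios exceed one, the attainable ranks are exactly the integers from $n$ to the largest $j$ with $g_1\cdots g_j>1$. The leak is typical: on every graph with an edge, for almost all targets, each mode after the first is learned before its gate opens.

Second, we fix the strength of the smoothing. If the cost operator has condition number at most $\kappa$ and the remaining ratios are at most $\gamma<1$, the largest attainable rank is exactly
\[
 n\left\lceil \pi^{-2}\,\Lambda\!\left(\tfrac1\kappa\right)\Lambda\!\left(\tfrac{1-\gamma}{1+\gamma}\right)\right\rceil ,
\]
where $\Lambda(x)\le\log(4/x)$ is the Gr\"otzsch ring function. The worst graphs have their spectra at the equioscillation points of Zolotarev's rational functions.

Both laws carry over to nuclear-norm regression with an arbitrary design, and hence to two-layer linear networks with weight decay on unwhitened inputs.
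\end{abstract}

\section{Introduction}

Training with weight decay compresses representations. Neural Collapse \cite{papyan} is the best-known example, and free-feature models \cite{mixon} explain much of it. Li and Huang \cite{lihuang} describe the compression as a flow of the empirical kernel $K$. With $C$ outputs, the limit has rank at most $C$. They also add a smoothness penalty given by a graph Laplacian $L$, in the spirit of manifold regularization \cite{belkin}, and obtain the \emph{spectral intersection law}
\begin{equation}\label{eq:commuting}
 k_i=\lambda\,(g_i-1)_+,\qquad g_i=\sqrt{\frac{\sigma_i}{\lambda(\mu+\alpha\nu_i)}} .
\end{equation}
Here $k_i,\sigma_i,\nu_i$ are the eigenvalues of the limiting kernel, the label Gram matrix $M_Y$ and $L$, and $\lambda,\mu,\alpha$ are regularization weights. They read \eqref{eq:commuting} as an AND gate, which passes a mode only if it is both relevant and smooth.

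The law is derived under the idealization that $M_Y$ and $L$ commute. A single edge between two classes is usually enough to break this. The ratios $g_i$ still make sense, as the singular values of $(\lambda(\mu I+\alpha L))^{-1/2}Y$, and those above one still count the directions that grow from a small initialization. This raises our question: \emph{how many modes does the flow learn whose gates are closed?} We answer it at two levels.

\textbf{1. Given the gate values alone.}
We find a matrix whose eigenvalues give the kernel spectrum and whose singular values are bounded by the gate values. In the commuting case this matrix is symmetric. In general it is non-normal, and the theorems of Weyl \cite{weyl} and Horn \cite{horn} describe what can happen.

\textbf{2. Given the strength of the smoothing.}
The condition number of $\mu I+\alpha L$ limits the non-normality. The resulting extremal problem is solved by the best rational approximation of the square root.

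The closest earlier results concern nuclear-norm regression, to which the steady state reduces. For an orthogonal design the solution is given by thresholding singular values \cite{yuan}. Ladewig, Ersoy and Wiesner \cite{ladewig} solve the corresponding linear networks for aligned covariances. Without alignment they locate the first transition and study the later ones perturbatively and numerically. For general designs, Bach \cite{bach} gives asymptotic conditions for rank consistency, and Shang and Kong \cite{shang} give deterministic upper bounds on the rank. The closed-form rules in \cite[Theorems 3.2 and 3.6]{shang} require, in our notation, $g_1<3$. Our bounds hold at every regularization level and are attained.

The use of Zolotarev functions to control rank comes from numerical linear algebra. There they bound the decay of singular values for matrices with displacement structure \cite{bt} and for low-rank updates of the square root \cite{bcks,sda}. Those results concern approximate rank, and \cite{bt} notes that its singular value inequalities are usually not sharp. Here the same functions govern an exact rank, with a matching example for every value of the parameters.

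\textbf{Contributions.}
\begin{itemize}
\item \textbf{Water-filling without commutation.} We replace \eqref{eq:commuting} by a system of product inequalities and prove a converse (Theorem~\ref{thm:water}). The largest attainable rank is set by a geometric mean (Corollary~\ref{cor:gm}).
\item \textbf{The leak is typical.} It occurs for almost all targets on every graph with an edge (Theorem~\ref{thm:generic}). With balanced one-hot labels, one open gate can bring in all $C-1$ class contrasts (Theorem~\ref{thm:onehot}).
\item \textbf{The exact size of the leak.} We determine all ranks compatible with a given condition number and margin (Theorem~\ref{thm:zolotarev}), and give a bound that needs no margin (Corollary~\ref{cor:nogap}).
\item \textbf{Regression.} With the usual choice of penalty, nuclear-norm regression overestimates the true rank by a factor of at most $\lceil\frac14\log(4\kappa)\rceil$ (Corollary~\ref{cor:regression}).
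\end{itemize}

\paragraph{Assumptions and scope.}
We keep the setting of \cite{lihuang} and drop only the common eigenbasis.

(i) \textbf{Free features and squared loss.} The readout is linear and both layers are $\ell_2$-regularized. We make no claim about other losses.

(ii) \textbf{Weighted graphs and real targets.} Edge weights are arbitrary nonnegative numbers. The extremal examples have real-valued targets, except in Theorem~\ref{thm:onehot}.

(iii) \textbf{Width.} Convergence is proved from every positive definite initial kernel, which needs width at least the number of samples. The spectral results also apply to every global minimizer at width at least $C$, with no assumption on time scales.

\section{Model and Gate Values}\label{sec:model}

\subsection{Intuition: A Strong Mode Can Pay for a Weak One}

Near $K=0$ each direction feels its own label signal and its own cost, and grows if the signal is larger. Once a strong mode has grown, the readout fits part of the labels and the residual changes. In the commuting case the change stays inside that mode. Otherwise the Laplacian tilts the learned feature away from the labels, and the fit leaves a new residual in other directions. This residual can sustain a mode that was decaying at the start.

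\subsection{Mathematical Formulation}

Let $Y\in\R^{N\times C}$ be the targets, $M_Y=YY^\top$, and $L$ the Laplacian of a weighted graph on the $N$ samples. Fix $\lambda,\mu>0$ and $\alpha\ge0$. The \textbf{cost operator} is $A=\mu I+\alpha L$, with condition number $\cond(A)=1+\alpha\|L\|_2/\mu$. For features $\Phi\in\R^{k\times N}$ and a readout $W\in\R^{C\times k}$, the objective is
\begin{equation}
 \mathcal J(W,\Phi)=\tfrac12\|Y-\Phi^\top W^\top\|_F^2+\tfrac\lambda2\|W\|_F^2+\tfrac12\Tr(\Phi A\Phi^\top).
\end{equation}
Write $K=\Phi^\top\Phi$ and $\Sigma=(K+\lambda I)^{-1}$. Minimizing over $W$ leaves $\frac12\mathcal E(K)$, where
\[
 \mathcal E(K)=\lambda\Tr(Y^\top\Sigma Y)+\Tr(AK)
\]
is convex on $K\succeq0$. The fast-readout gradient flow is $\dot\Phi=\Phi F(K)$ with $F=-\nabla\mathcal E$. It gives the semi-supervised kernel flow of \cite{lihuang}:
\begin{equation}\label{eq:flow}
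 \dot K=KF(K)+F(K)K,\qquad F(K)=\lambda\Sigma M_Y\Sigma-A .
\end{equation}

Put $H=A^{-1}$ and define the \textbf{gate matrix}
\begin{equation}
 G\coloneqq(\lambda A)^{-1/2}Y .
\end{equation}
Its singular values $g_1\ge\dots\ge g_d$, with $d=\min(N,C)$, are the \textbf{gate values}. We set $g_i=0$ for $i>d$. The number of open gates is $n=\#\{i:g_i>1\}$. Since $F(0)=A^{1/2}(GG^\top-I)A^{1/2}$, this is also the number of positive eigenvalues of $F(0)$.

\subsection{Example: A Single Edge}

Take two samples joined by an edge of weight one, with $\lambda=\mu=1$ and $\alpha=4$. Let
\[
 A=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad
 Y=\begin{pmatrix}20&-10\\-3/2&3\end{pmatrix},\qquad\text{so that}\quad
 F(0)=\begin{pmatrix}495&-56\\-56&25/4\end{pmatrix}.
\]
The determinant of $F(0)$ is negative, so only one gate is open. However, $K=\diag(9,\frac12)$ satisfies $M_Y=(K+I)A(K+I)$, that is, $F(K)=0$. The minimizer of $\mathcal E$ has rank two.

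\section{Convergence and the Normal Form}\label{sec:normal}

\subsection{The Limit Kernel}

We first identify the limit of the flow. The function
\begin{equation}\label{eq:f}
 f(B)=\tfrac12\Tr(B^\top HB)-\langle G,B\rangle+\|B\|_*,\qquad B\in\R^{N\times C},
\end{equation}
is strongly convex. It therefore has a unique minimizer $B_\star$, which is a Lipschitz function of $G$.

\begin{theorem}[Convergence to the Global Minimizer]\label{thm:limit}
The unique minimizer of $\mathcal E$ on $K\succeq0$ is
\begin{equation}\label{eq:K}
 K_\infty=\lambda H^{1/2}(B_\star B_\star^\top)^{1/2}H^{1/2}.
\end{equation}
It is the kernel of every global minimizer of $\mathcal J$ at width $k\ge d$. The flow \eqref{eq:flow} converges to $K_\infty$ from every $K(0)\succ0$.
\end{theorem}

\begin{proof}
\textbf{1. The minimizer.} We use the factorized form of the nuclear norm \cite{srebro}. Put $X_1=\lambda^{-1/2}A^{1/2}\Phi^\top$ and $B=X_1W^\top$. Then
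\[
 \mathcal J=\tfrac12\|Y\|_F^2+\lambda\Big[\tfrac12\Tr(B^\top HB)-\langle G,B\rangle+\tfrac12\big(\|X_1\|_F^2+\|W\|_F^2\big)\Big].
\]
If $B=USV^\top$ is a compact SVD, then
\[
 \|B\|_*=\langle X_1^\top U,W^\top V\rangle\le\tfrac12\big(\|X_1\|_F^2+\|W\|_F^2\big).
\]
Equality can be achieved for every $B$ when $k\ge d$. It forces $X_1^\top U=W^\top V$ and $X_1=UU^\top X_1$, hence $X_1X_1^\top=USU^\top$. So every minimizer of $\mathcal J$ has $B=B_\star$ and kernel \eqref{eq:K}. Taking $k=N$ gives the claim about $\mathcal E$.

\textbf{2. Convergence.} Start from $\Phi(0)=K(0)^{1/2}$. As in \cite{lihuang}, the energy is analytic and coercive in $\Phi$, so $\Phi(t)$ converges to a critical point by \L ojasiewicz's theorem \cite{absil}. Let $\bar K$ be the limiting kernel and $\bar F=F(\bar K)$. Then $\bar K\bar F=0$. By convexity it remains to show that $\bar F\preceq0$.

\textbf{3. No unstable direction remains.} Suppose that $\bar F$ has positive eigenvalues. Let $\beta$ be the smallest of them and $\Pi$ the projector onto their eigenvectors. Choose $t_0$ with $\|F(K(t))-\bar F\|_2\le\beta/4$ for $t\ge t_0$. The matrix $\Phi(t)$ solves a linear equation and so stays invertible. Hence there is a vector $c$ for which $x(t)=\Phi(t)^\top c$ satisfies $x(t_0)=\Pi x(t_0)\ne0$. We have $\dot x=Fx$. As long as $q=x^\top(2\Pi-I)x$ is positive, $\|x\|^2<2\|\Pi x\|^2$ and
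\[
 \dot q\ge2\beta\|\Pi x\|^2-\tfrac\beta2\|x\|^2\ge\beta\|\Pi x\|^2\ge\beta q .
\]
Thus $q\to\infty$, which contradicts the convergence of $\Phi$.
\end{proof}

From now on $r=\rank K_\infty=\rank B_\star$, and $k_1\ge\dots\ge k_r>0$ are the nonzero eigenvalues of $K_\infty$.

\subsection{The Fixed-Point Equation}

\begin{lemma}[Normal Form]\label{lem:normal}
Let $B=USV^\top$, where $S\succ0$ and $U,V$ have orthonormal columns. Then $B=B_\star$ if and only if
\begin{equation}\label{eq:kkt}
 G=HB+UV^\top+\Delta\quad\text{with}\quad U^\top\Delta=0,\quad\Delta V=0,\quad\|\Delta\|_2\le1 .
\end{equation}
In that case $g_{r+1}\le1$. Moreover, with $P=U^\top HU\succ0$, the $r\times r$ matrix
\begin{equation}\label{eq:T}
 T\coloneqq U^\top GV=I+PS
\end{equation}
has eigenvalues $1+k_i/\lambda$ and singular values $s_i(T)\le g_i$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:kkt} says that $G-HB$ is a subgradient of the nuclear norm at $B$ \cite{watson}. On $\ker B$, which has codimension $r$, it gives $Gv=\Delta v$. Hence $g_{r+1}\le1$ by the min--max principle. Multiplying \eqref{eq:kkt} by $U^\top$ and $V$ gives \eqref{eq:T}, and this multiplication cannot increase singular values. Finally, $K_\infty=\lambda H^{1/2}USU^\top H^{1/2}$ has the same nonzero eigenvalues as $\lambda PS$.
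\end{proof}

We call a pair $(H,G)$ with $H\succ0$ an \emph{instance}. For orthogonal $O$, replacing it by $(OHO^\top,OG)$ changes neither the gate values nor the spectrum of $K_\infty$. The following standard construction lets us build examples without referring to graphs.

\begin{lemma}[Every Instance Comes from a Graph]\label{lem:graph}
Every list $0=\nu_1\le\dots\le\nu_N$ is the Laplacian spectrum of a weighted graph. Consequently, for any $\lambda>0$, every instance arises, up to a rotation $O$, from a weighted graph on $N$ vertices and a target matrix.
\end{lemma}

\begin{proof}
Let $L_j$ be the Laplacian of the complete graph on the first $j$ vertices, with weights $1/j$. The $L_j$ are nested orthogonal projectors of rank $j-1$. So $L=\sum_{j=2}^N(\nu_{N-j+2}-\nu_{N-j+1})L_j$ has the required spectrum. Given $(H,G)$, take $\alpha=1$, let $\mu$ be the least eigenvalue of $H^{-1}$, and choose $L$ and $O$ with $\mu I+L=OH^{-1}O^\top$. Then set $Y=(\lambda A)^{1/2}OG$.
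\end{proof}

\section{Spectral Analysis Without Commutation}\label{sec:water}

\subsection{The Water-Filling Law as a Majorization}

We use the Weyl--Horn theorem \cite{weyl,horn} in the following form (see also \cite[Sections 3.3 and 3.6]{hj}). Two nonincreasing lists of positive numbers $(\theta_i)_{i\le r}$ and $(s_i)_{i\le r}$ are the eigenvalues and singular values of a real $r\times r$ matrix if and only if $\theta_1\cdots\theta_j\le s_1\cdots s_j$ for all $j$, with equality at $j=r$.

\begin{theorem}[Non-Commuting Water-Filling Law]\label{thm:water}
For every graph and all targets,
\begin{equation}\label{eq:water}
 \boxed{\;n\le r\le d,\qquad \prod_{i=1}^j\Big(1+\frac{k_i}\lambda\Big)\le\prod_{i=1}^jg_i\quad(1\le j\le r).\;}
\end{equation}
Conversely, let $\lambda>0$, $g_1\ge\dots\ge g_d\ge0$ and $k_1>\dots>k_r>0$ satisfy \eqref{eq:water}. Then some weighted graph on $d+1$ vertices and some $Y\in\R^{(d+1)\times d}$ have gate values $g_i$ and nonzero kernel eigenvalues $k_i$.
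\end{theorem}

\begin{proof}
\textbf{1. Necessity.} Lemma~\ref{lem:normal} gives $g_{r+1}\le1$, so $n\le r$. The product inequalities are Weyl's inequalities for $T$.

\textbf{2. The active block.} For the converse, the case $r=0$ is covered by $H=I$. Let $r\ge1$ and $\theta_i=1+k_i/\lambda$. Put $s_i=g_i$ for $i<r$ and $s_r=\theta_1\cdots\theta_r/(g_1\cdots g_{r-1})$, so that $0<s_r\le g_r$. By the Weyl--Horn theorem there is a real matrix $T$ with eigenvalues $\theta_i$ and singular values $s_i$. The $\theta_i$ are distinct, so $T=Q\diag(\theta_i)Q^{-1}$ with $Q$ real. Then $T=I+PS$, where
\[
 P=QQ^\top\succ0,\qquad S=Q^{-\top}\diag(\theta_i-1)Q^{-1}\succ0 .
\]

\textbf{3. The remaining gate values.} Let $v$ be a unit right singular vector of $T$ for $s_r$, and put $h=(g_r^2-s_r^2)^{1/2}S^{-1}v$. Choose $c>h^\top P^{-1}h$ and set
\[
 H=\begin{pmatrix}P&h\\h^\top&c\end{pmatrix}\oplus I_{d-r},\qquad
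 G=\begin{pmatrix}T\\h^\top S\end{pmatrix}\oplus\diag(g_{r+1},\dots,g_d),\qquad
 B=\begin{pmatrix}S\\0\end{pmatrix}\oplus0 .
\]
Then $H\succ0$. The first block of $G$ has Gram matrix $T^\top T+(g_r^2-s_r^2)vv^\top$, so $G$ has singular values $g_1,\dots,g_d$. Since $g_{r+1}\le1$, condition \eqref{eq:kkt} holds. Lemmas~\ref{lem:normal} and~\ref{lem:graph} complete the proof.
\end{proof}

\begin{corollary}[Geometric-Mean Law]\label{cor:gm}
Let $\bar n$ be the largest $j$ with $g_1\cdots g_j>1$, or $0$ if there is none. The ranks attainable with gate values $g_1,\dots,g_d$ are exactly $n,n+1,\dots,\bar n$.
\end{corollary}

\begin{proof}
If $r\ge1$, the case $j=r$ of \eqref{eq:water} gives $r\le\bar n$. The geometric mean of $g_1,\dots,g_j$ is nonincreasing in $j$, so $g_1\cdots g_j>1$ for every $1\le j\le\bar n$. For $n\le r\le\bar n$, any sufficiently small distinct $k_i$ therefore satisfy \eqref{eq:water}.
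\end{proof}

\paragraph{Physical Interpretation.}
Think of $\log g_i$ as the budget of mode $i$ and of $\log(1+k_i/\lambda)$ as what it spends. In the commuting law \eqref{eq:commuting} every learned mode spends exactly its own budget. In general, a surplus can pass from stronger modes to weaker ones, and it can cover a deficit there. The rank never falls below the number of open gates.

\subsection{The Leak Is Typical}

The examples above were built for the purpose. The next two results, proved in the appendices, show that the leak also occurs for generic targets and for hard labels.

\begin{theorem}[Generic Early Entry]\label{thm:generic}
Fix a graph with at least one edge, and $\mu,\alpha>0$. Let $\lambda_j$ be the $j$-th largest eigenvalue of $Y^\top A^{-1}Y$, so that the $j$-th gate is open exactly when $\lambda<\lambda_j$. For Lebesgue-almost every $Y$ there is an $\varepsilon>0$ such that, for all $2\le j\le d$,
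\[
 r\ge j>n\qquad\text{whenever}\quad\lambda_j\le\lambda<\lambda_j+\varepsilon .
\]
\end{theorem}

The first mode is a true exception, since Corollary~\ref{cor:gm} shows that $r=0$ exactly when $n=0$.

\begin{theorem}[Hard Labels]\label{thm:onehot}
Let $\hat g_1\ge\dots\ge\hat g_{C-1}>0$ have product greater than one, and let $\varepsilon>0$. There are a connected weighted graph, a labeling with $C$ classes of equal size, and $\lambda,\mu,\alpha>0$ with the following property. For the centered one-hot targets, whose rows are $e_c-\one/C$, we have $|g_i-\hat g_i|<\varepsilon$ for all $i<C$, and $r=C-1$.
\end{theorem}

For instance, all gate values but one can be below $0.01$ while every class contrast is learned.

\section{The Size of the Leak: A Zolotarev Law}\label{sec:zolotarev}

Corollary~\ref{cor:gm} allows one strong mode to support any number of weak ones. It puts no limit on the smoothing. We now fix $\kappa>1$ and assume that $\cond(A)\le\kappa$. The resulting bounds do not depend on how strong the open modes are.

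\subsection{The Sequence of Thresholds}

Let $\mathsf K(x)$ be the complete elliptic integral of the first kind with modulus $x$. The Gr\"otzsch ring function
\[
 \Lambda(x)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-x^2})}{\mathsf K(x)}
\]
is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. It satisfies \cite[Section 3]{bt}
\begin{equation}\label{eq:logbound}
 \Lambda(x)\le\log\frac{2(1+\sqrt{1-x^2})}{x}\le\log\frac4x .
\end{equation}
We use Zolotarev's classical theorem in the following form \cite{akhiezer,wachspress}. For each $m\ge1$ there are points
\[
 1=a_0<z_1<a_1<\dots<z_m<a_m=\kappa
\]
such that $b(s)=\prod_{j=1}^m\frac{s-z_j}{s+z_j}$ satisfies $b(s)^2\le Z_m$ on $[1,\kappa]$, with equality at every $a_i$. The number $Z_m\in(0,1)$ is determined by \cite[Eq.~(3.5)]{bt}
\begin{equation}\label{eq:Z}
 \Lambda(Z_m)=\frac{\pi^2m}{\Lambda(1/\kappa)} .
\end{equation}
We define the \textbf{leak thresholds}
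\begin{equation}
 \gamma_m\coloneqq\frac{1-Z_m}{1+Z_m}.
\end{equation}
They increase strictly to $1$. The first is the Kantorovich constant $\gamma_1=2\sqrt\kappa/(1+\kappa)$, and Gauss's transformation \cite[Eq.~(3.4)]{bt} gives $\gamma_{2m}=2\sqrt{\gamma_m}/(1+\gamma_m)$.

\subsection{Compressing a Square Root}

The next lemma compares two ways of restricting a positive matrix to a subspace. Its first part gives the upper bound on the rank, and its second part gives the extremal examples.

\begin{lemma}[Compression Lemma]\label{lem:compress}
Let $D$ be a symmetric $r\times r$ matrix with spectrum in $[1,\kappa]$, and let $Q\in\R^{r\times(r-p)}$ have orthonormal columns. Put
\[
 D_0=Q^\top DQ,\qquad D_1=(Q^\top D^2Q)^{1/2}.
\]
For every $m\ge1$ the following hold.
\begin{enumerate}
\item[(a)] We have $y^\top D_0y\ge\gamma_m\,y^\top D_1y$ for all $y$ in a subspace of codimension at most $(m-1)p$.
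\item[(b)] For $r=m+1$, $p=1$ and $D=\diag(a_0,\dots,a_m)$, there is a $Q$ with $D_0\preceq\gamma_mD_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1. A rational square root.} Let $\phi=(1+b^2)/(1-b^2)$. This real rational function is odd, because $b(-s)=1/b(s)$. It has positive real part for $\operatorname{Re}s>0$, because $|b|<1$ there. By Foster's theorem \cite{foster}, any such function has the form
\[
 \phi(s)=c_\infty s+\frac{c_0}s+\sum_l\frac{c_l\,s}{s^2+w_l},\qquad c_\infty,c_0\ge0,\quad c_l,w_l>0,
\]
with distinct $w_l$. Its denominator $\prod_j(s+z_j)^2-\prod_j(s-z_j)^2$ has degree $2m-1$, so the sum has at most $m-1$ terms. Define $\rho$ by $\rho(s^2)=s\phi(s)$. Then
\begin{equation}\label{eq:rho}
 \rho(x)=(\text{an affine function of }x)-\sum_l\frac{c_lw_l}{x+w_l}.
\end{equation}
The properties of $b$ give
\begin{align}
 \rho(s^2)&\ge s&&\text{for }s>0,&&\text{with equality at every }z_j,\label{eq:lower}\\
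 \rho(s^2)&\le s/\gamma_m&&\text{for }1\le s\le\kappa,&&\text{with equality at every }a_i.\label{eq:upper}
\end{align}

\textbf{2. The defect is positive and has low rank.} Put $M_l=D^2+w_lI$. Affine functions commute with compression, so \eqref{eq:rho} gives
\[
 \Omega\coloneqq\rho(D_1^2)-Q^\top\rho(D^2)Q=\sum_lc_lw_l\Big[Q^\top M_l^{-1}Q-(Q^\top M_lQ)^{-1}\Big].
\]
For a positive definite block matrix $M$,
\[
 (M^{-1})_{11}-M_{11}^{-1}=M_{11}^{-1}M_{12}\,(M_{22}-M_{21}M_{11}^{-1}M_{12})^{-1}M_{21}M_{11}^{-1}.
\]
Each bracket is therefore positive semidefinite, with rank at most $p$. Hence $\Omega\succeq0$ and $\rank\Omega\le(m-1)p$.

\textbf{3. Proof of (a).} By \eqref{eq:lower} and \eqref{eq:upper},
\begin{equation}\label{eq:chain}
 D_1\preceq\rho(D_1^2)=Q^\top\rho(D^2)Q+\Omega\preceq\gamma_m^{-1}D_0+\Omega .
\end{equation}
Restrict this inequality to $\ker\Omega$.

\textbf{4. Proof of (b).} The numbers $z_j^2$ interlace the eigenvalues $a_i^2$ of $D^2$. By the converse of Cauchy's interlacing theorem \cite{fanpall}, they are the eigenvalues of $Q^\top D^2Q$ for some real $Q$. Now $D_1$ has spectrum $\{z_j\}$ and $D$ has spectrum $\{a_i\}$, so both inequalities in \eqref{eq:chain} are equalities. Thus $D_1=\gamma_m^{-1}D_0+\Omega\succeq\gamma_m^{-1}D_0$.
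\end{proof}

\subsection{The Exact Rank Law}

For symmetric $M$ and $M'\succ0$, the eigenvalues of the \emph{pencil} $(M,M')$ are those of $M'^{-1}M$. They obey the min--max principle for the quotient $y^\top My/y^\top M'y$.

\begin{theorem}[Threshold Inequalities]\label{thm:stair}
Let $\cond(A)\le\kappa$. For all integers $1\le p<j\le r$,
\begin{equation}\label{eq:stair}
 \prod_{i=p+1}^jg_i>\prod_{i=p+1}^j\gamma_{\lceil(r+1-i)/p\rceil}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{1. Two positive matrices.} Let $a$ be the least eigenvalue of $A$. With $P,S,T$ as in Lemma~\ref{lem:normal}, put $D=(aP)^{-1}$ and $\hat D=D+S/a$. Since $P$ is a compression of $A^{-1}$, the spectrum of $D$ lies in $[1,\kappa]$. Also $\hat D\succ D$ and $T=D^{-1}\hat D$. The numbers $s_i(T)^2$ are the eigenvalues of $D^{-1}\hat D^2D^{-1}$, and hence of the pencil $(\hat D^2,D^2)$.

\textbf{2. Removing the $p$ strongest modes.} Let the columns of $Q$ be an orthonormal basis for the span of the eigenvectors of this pencil with indices $p+1,\dots,r$. Define $D_0,D_1$ as in Lemma~\ref{lem:compress}, and put $\hat D_1=(Q^\top\hat D^2Q)^{1/2}$. The pencil $(\hat D_1^2,D_1^2)$ has eigenvalues $s_{p+1}(T)^2,\dots,s_r(T)^2$. So $D_1^{-1}\hat D_1$ has singular values $s_{p+1}(T),\dots,s_r(T)$.

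\textbf{3. Bounding the eigenvalues.} We have $Q^\top\hat D^2Q\succeq(Q^\top\hat DQ)^2$, and the square root is operator monotone. Therefore
\[
 \hat D_1\succeq Q^\top\hat DQ\succ D_0 .
\]
By Lemma~\ref{lem:compress}(a), for each $m$ the pencil $(\hat D_1,D_1)$ has at most $(m-1)p$ eigenvalues that are $\le\gamma_m$. Its $l$-th smallest eigenvalue thus exceeds $\gamma_{\lceil l/p\rceil}$. If its eigenvalues are listed as $\theta_{p+1}\ge\dots\ge\theta_r$, this says that $\theta_i>\gamma_{\lceil(r+1-i)/p\rceil}$.

\textbf{4. Conclusion.} Weyl's inequalities for $D_1^{-1}\hat D_1$ give
\[
 \prod_{i=p+1}^j\theta_i\le\prod_{i=p+1}^js_i(T)\le\prod_{i=p+1}^jg_i.\qedhere
\]
\end{proof}

\begin{theorem}[Zolotarev Rank Law]\label{thm:zolotarev}
Let $\kappa>1$, $0<\gamma<1$ and $p\ge1$, and put
\begin{equation}
 \boxed{\;m_\star(\kappa,\gamma)=\left\lceil\frac1{\pi^2}\,\Lambda\!\left(\frac1\kappa\right)\Lambda\!\left(\frac{1-\gamma}{1+\gamma}\right)\right\rceil
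 \le\left\lceil\frac{\log(4\kappa)}{\pi^2}\,\log\frac8{1-\gamma}\right\rceil.\;}
\end{equation}
\begin{enumerate}
\item[(a)] If $\cond(A)\le\kappa$ and $g_{p+1}\le\gamma$, then $r\le p\,m_\star$.
\item[(b)] Every integer from $p$ to $p\,m_\star$ is the rank of $K_\infty$ for some weighted graph and targets with $\cond(A)\le\kappa$, exactly $p$ open gates, and $g_{p+1}\le\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, $m_\star$ is the least $m$ with $\gamma_m\ge\gamma$. The displayed estimate follows from \eqref{eq:logbound}.

\textbf{1. Upper bound.} Suppose that $r>p\,m_\star$. Then $\lceil(r-p)/p\rceil\ge m_\star$, and \eqref{eq:stair} with $j=p+1$ gives $g_{p+1}>\gamma_{m_\star}\ge\gamma$. This is a contradiction.

\textbf{2. Tightness with one open gate.} Let $1\le m<m_\star$, so that $\gamma>\gamma_m$. Take $D$ and $Q$ from Lemma~\ref{lem:compress}(b), and let $u$ be a unit vector orthogonal to the columns of $Q$. Put
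\[
 \hat D=\gamma\,QD_1Q^\top+\xi\,uu^\top .
\]
We have $Q^\top(\hat D-D)Q=\gamma D_1-D_0\succ0$. By the Schur complement criterion, $S=\hat D-D$ is positive definite for large $\xi$. Consider the instance
\[
 H=D^{-1},\qquad G=D^{-1}\hat D=I+HS .
\]
By \eqref{eq:kkt} its minimizer is $B_\star=S$, which has rank $m+1$. The squared gate values are the eigenvalues of the pencil $(\hat D^2,D^2)$. On the hyperplane of vectors $x=Qy$,
\[
 \|\hat Dx\|=\gamma\|D_1y\|=\gamma\|Dx\|,
\]
so $g_2\le\gamma$. Since $\det G>1$, we also have $g_1>1$. For $m=0$ we use the scalar instance $H=1$, $G=2$. Thus every rank from $1$ to $m_\star$ occurs with one open gate.

\textbf{3. Several open gates.} Take a direct sum of $p$ such instances. Condition \eqref{eq:kkt} holds block by block, so the ranks add, and the spectrum of $H^{-1}$ stays in $[1,\kappa]$. Lemma~\ref{lem:graph} turns the sum into a graph.
\end{proof}

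\paragraph{Physical Interpretation.}
Each open mode can support at most $m_\star-1$ closed ones, however strong it is. The count given by the AND gate is correct whenever no gate value lies in $(\gamma_1,1]$. For weak smoothing, $\kappa=1+\varepsilon$, this window has width about $\varepsilon^2/8$. For $\kappa=100$ we find $\gamma_1\approx0.198$, $\gamma_2\approx0.743$ and $\gamma_4\approx0.989$. So if the closed gates are all below $0.98$, the rank is at most $4n$, for any number of samples and classes.

\subsection{Spectra Without a Gap}

Part (a) lets all $p$ leading modes support others. When many gate values lie just below one, the full system \eqref{eq:stair} gives a bound in which only the open modes are multiplied.

\begin{corollary}[Additive Bound]\label{cor:nogap}
Let $\cond(A)\le\kappa$ and $\ell=\pi^{-2}\log(4\kappa)$. For every $0<\gamma<1$,
\[
 r\le\#\{i:g_i>\gamma\}+n\left\lceil\ell\log\frac{8(1+\ell)}{1-\gamma}\right\rceil .
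\]
\end{corollary}

\begin{proof}
If $n=0$ then $r=0$, so let $n\ge1$. Write the right-hand side as $n_\gamma+nm$. By \eqref{eq:logbound} and \eqref{eq:Z}, $Z_l\le4e^{-l/\ell}$. Hence
\[
 \sum_{l\ge m}Z_l\le4(1+\ell)e^{-m/\ell}\le\frac{1-\gamma}{1+\gamma}.
\]
The function $z\mapsto\log\frac{1+z}{1-z}$ is convex on $[0,1)$ and vanishes at $0$, so it is superadditive. It follows that $\prod_{l\ge m}\gamma_l\ge\gamma$.

Suppose that $r>n_\gamma+nm$, and apply \eqref{eq:stair} with $p=n$ and $j=r-(m-1)n>n_\gamma+n$. On the right, every index is at least $m$ and occurs at most $n$ times, so the product is at least $\gamma^n$. On the left, every factor is at most $1$ and more than $n$ factors are at most $\gamma$. This is a contradiction.
\end{proof}

\section{Beyond the Graph: Regression and Linear Networks}\label{sec:regression}

The same problem arises when the anisotropy comes from the inputs. For a nonzero design matrix $X$ with one row per sample, and $\tau>0$, let $\hat\Theta$ minimize
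\begin{equation}\label{eq:reg}
 \tfrac12\|Y-X\Theta\|_F^2+\tau\|\Theta\|_* .
\end{equation}
This is also the end-to-end map of an optimal wide two-layer linear network with weight decay $\tau$ \cite{srebro,lihuang}. Let $\kappa>1$ bound the ratio of the largest to the smallest \emph{nonzero} eigenvalue of $X^\top X$.

\begin{corollary}[Rank of the Nuclear-Norm Estimator]\label{cor:regression}
The rank statements of Corollaries~\ref{cor:gm} and~\ref{cor:nogap} and Theorems~\ref{thm:stair} and~\ref{thm:zolotarev} hold for $r=\rank\hat\Theta$, with $g_i$ the singular values of $X^\top Y/\tau$. In particular, if $Y=X\Theta_0+E$ and $\|X^\top E\|_2\le\gamma\tau$ with $0<\gamma<1$, then
\[
 \rank\hat\Theta\le m_\star(\kappa,\gamma)\,\rank\Theta_0 .
\]
Equality occurs for every $\kappa$, $\gamma$ and $\rank\Theta_0$. For $\gamma=\frac12$ we have $m_\star\le\lceil\frac14\log(4\kappa)\rceil$.
\end{corollary}

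\begin{proof}
Projecting the columns of $\Theta$ onto the row space of $X$ preserves $X\Theta$. It strictly lowers the nuclear norm unless it fixes $\Theta$. So we may restrict to that space, where $H=X^\top X\succ0$. With $\Theta=\tau B$ and $G=X^\top Y/\tau$, the objective \eqref{eq:reg} is $\tau^2f(B)$ plus a constant. Every instance arises in this way, with $X=H^{1/2}$.

Let $p=\rank\Theta_0$. The matrix $G$ is within $\gamma$ of $H\Theta_0/\tau$ in operator norm, so $g_{p+1}\le\gamma$. Theorem~\ref{thm:zolotarev}(a) applies if $p\ge1$, and $r=0$ if $p=0$. For equality, take an extremal instance from Theorem~\ref{thm:zolotarev}(b) and let $H\Theta_0/\tau$ be the best rank-$p$ approximation of $G$. Finally, \eqref{eq:logbound} gives $\Lambda(1/3)\le\log(6+4\sqrt2)<\pi^2/4$.
\end{proof}

The condition $\tau\ge2\|X^\top E\|_2$ is the usual one in the analysis of this estimator \cite{nw}. For the Lasso, the corresponding standard bound on the number of selected variables is linear in a restricted condition number \cite{brt}. For the rank, the exact dependence is logarithmic.

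\section{Conclusion: What the Gate Decides}

Table~\ref{tab:summary} collects the rank laws.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\linewidth}{@{}XlX@{}}
\toprule
\textbf{Information given}&\textbf{Attainable ranks}&\textbf{Mechanism}\\
\midrule
Gate values, and $[M_Y,L]=0$&$r=n$&Independent modes \cite{lihuang}\\
Gate values only&$n\le r\le\bar n$&Weyl--Horn majorization\\
$n$, with $g_{n+1}\le\gamma$ and $\cond(A)\le\kappa$&$n\le r\le n\,m_\star(\kappa,\gamma)$&Zolotarev approximation\\
\bottomrule
\end{tabularx}
\caption{Rank of the limit kernel. In each row, every listed rank occurs.}
\label{tab:summary}
\end{table}

\textbf{1. The gate is a lower bound.} The flow learns at least as many modes as are unstable at the origin. Just before each gate after the first opens, it generically learns more.

\textbf{2. Two quantities limit the excess.} One is the surplus of the strong modes, measured by a geometric mean. The other is the range of the cost spectrum, measured by its logarithm.

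\textbf{Outlook.} We have not determined the attainable ranks when all gate values and $\kappa$ are prescribed together. Inequalities \eqref{eq:water} and \eqref{eq:stair} are necessary conditions for that problem. We also do not know whether the multiplier in Corollary~\ref{cor:nogap} can be lowered to $m_\star-1$, which would be optimal by Theorem~\ref{thm:zolotarev}(b). For cross-entropy the curvature of the loss also acts on the output index, so the normal form \eqref{eq:T} would need a replacement.

\begin{thebibliography}{99}
\bibitem{absil} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{akhiezer} N. I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.
\bibitem{bach} F. Bach. Consistency of trace norm minimization. \emph{J. Mach. Learn. Res.} 9, 2008.
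\bibitem{bcks} B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions II: Rational Krylov methods. arXiv:2008.11501, 2020.
\bibitem{bt} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017. Numbering follows arXiv:1609.09494.
\bibitem{belkin} M. Belkin, P. Niyogi and V. Sindhwani. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{brt} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{fanpall} K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. \emph{Canad. J. Math.} 9, 1957.
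\bibitem{foster} R. M. Foster. A reactance theorem. \emph{Bell System Tech. J.} 3, 1924.
\bibitem{horn} A. Horn. On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.} 5, 1954.
\bibitem{hj} R. A. Horn and C. R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{ladewig} B. Ladewig, I. T. Ersoy and K. Wiesner. Cascading through the hierarchy: Regularizer-induced feature detection as phase transitions in deep linear neural networks. arXiv:2608.06597, 2026.
\bibitem{lihuang} H. Li and C. Huang. Task-driven kernel flows: Label rank compression and Laplacian spectral filtering. arXiv:2601.00276, 2026.
\bibitem{mixon} D. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{nw} S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} 39, 2011.
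\bibitem{papyan} V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.
\bibitem{shang} P. Shang and L. Kong. Tuning parameter selection rules for nuclear norm regularized multivariate linear regression. arXiv:1901.06478, 2019.
\bibitem{sda} S. Shumeli, P. Drineas and H. Avron. Low-rank updates of matrix square roots. arXiv:2201.13156, 2022.
\bibitem{srebro} N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. \emph{Advances in Neural Information Processing Systems} 17, 2004.
\bibitem{wachspress} E. Wachspress. \emph{The ADI Model Problem}. Springer, 2013.
\bibitem{watson} G. A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra Appl.} 170, 1992.
\bibitem{weyl} H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. \emph{Proc. Natl. Acad. Sci. USA} 35, 1949.
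\bibitem{yuan} M. Yuan, A. Ekici, Z. Lu and R. Monteiro. Dimension reduction and coefficient estimation in multivariate linear regression. \emph{J. R. Stat. Soc. B} 69, 2007.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:generic} (Generic Early Entry)}

\begin{proof}
For almost every $Y$ the numbers $\lambda_1,\dots,\lambda_d$ are positive and distinct, and we assume this. Fix $2\le j\le d$ and take $\lambda=\lambda_j$. Then $g_{j-1}>g_j=1$, so $r\ge j-1$. The minimizer $B_\star$ is continuous in $\lambda$, and rank is lower semicontinuous. It is therefore enough to show that the targets with $r=j-1$ at $\lambda=\lambda_j$ form a null set.

\textbf{1. An extra equation.} Suppose that $r=j-1$, and use \eqref{eq:kkt} with $S$ diagonal. The space $\ker B_\star$ has codimension $j-1$, so it meets the span of the top $j$ right singular vectors of $G$ in a unit vector $v$. Then $1\le\|Gv\|=\|\Delta v\|\le1$. Since $g_{j-1}>1$, the vector $v$ is the $j$-th right singular vector of $G$, up to sign. It is also a top singular vector of $\Delta$. With $u=Gv=\Delta v$ we get
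\[
 \|u\|=1,\qquad G^\top u=\Delta^\top u=v,\qquad U^\top u=0,\qquad V^\top v=0 .
\]
Hence $0=V^\top G^\top u=(HUS+U)^\top u=SU^\top Hu$, and so $U^\top Hu=0$.

\textbf{2. A parametrization.} The matrix $U(S+I)V^\top+\Delta$ has an SVD $\sum_{i\le d}s_iu_iv_i^\top$ whose first $j-1$ terms come from $U(S+I)V^\top$ and whose $j$-th term is $uv^\top$. By \eqref{eq:kkt},
\begin{equation}\label{eq:param}
 G=\sum_{i\le d}s_iu_iv_i^\top+(H-I)\sum_{i<j}(s_i-1)u_iv_i^\top,\qquad s_j=1,\qquad u_1^\top Hu_j=0 .
\end{equation}

\textbf{3. Counting dimensions.} The orthonormal frames $(u_i)$ and $(v_i)$ and the vector $s\in\R^d$ range over a manifold of dimension $d(N+C-d)=NC$. The graph has an edge, so $H$ is not a multiple of $I$, and $u_1^\top Hu_j\ne0$ for some frame. Changing the sign of a column if necessary, we find such a frame in each connected component of the space of frames. The two constraints in \eqref{eq:param} involve separate variables, so they cut out an algebraic set of dimension at most $NC-2$.

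Now $Y=\sqrt{\lambda_j}\,A^{1/2}G$ is a polynomial function of a point of this set and of the scalar $\sqrt{\lambda_j}$. Polynomial maps do not increase semialgebraic dimension \cite[Section 2.8]{bcr}. The exceptional targets thus lie in a set of dimension at most $NC-1$, which has measure zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:onehot} (Hard Labels)}

The idea is to encode a real-valued example in the class proportions of tightly connected clusters.

\begin{proof}
\textbf{1. A real-valued example.} Theorem~\ref{thm:water}, with small distinct $k_i$, gives an instance $(H_0,G_0)$ with $G_0\in\R^{C\times(C-1)}$ and gate values $\hat g_i$, whose objective $f_0$ has a minimizer $B^0$ of rank $C-1$. This rank persists under small changes of $G_0$.

Choose $\mu>0$ below the least eigenvalue of $H_0^{-1}$. By Lemma~\ref{lem:graph} there is a Laplacian $L_0$ on $C+1$ vertices whose eigenvalues are $0$ and those of $H_0^{-1}-\mu I$. Its graph is connected, because $0$ is a simple eigenvalue. Choose $O_1\in\R^{(C+1)\times C}$ and $O_2\in\R^{C\times(C-1)}$, each with orthonormal columns orthogonal to $\one$, such that $(\mu I+L_0)O_1=O_1H_0^{-1}$. The map
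\[
 G_0\longmapsto\Gamma=O_1H_0^{-1/2}G_0O_2^\top
\]
is a linear bijection onto the $(C+1)\times C$ matrices with zero row and column sums. Rational matrices are dense in that space. After a perturbation of $G_0$ of norm less than $\varepsilon/2$ that preserves the rank of $B^0$, we may assume that $q\Gamma$ has integer entries for some integer $q\ge1$.

\textbf{2. The labeled graph.} Fix an integer $b>\max_{i,c}|q\Gamma_{ic}|$ and put $M=bC$. Form $C+1$ clusters, and give cluster $i$ exactly $b+q\Gamma_{ic}$ vertices of class $c$. Every cluster has $M$ vertices, and every class has $b(C+1)$. For $w>0$ let
\[
 L=L_0\otimes I_M+w\,I_{C+1}\otimes\big(I_M-\tfrac1M\one\one^\top\big),\qquad\alpha=1,\qquad\lambda=q^2/M .
\]
The matrix $L$ is the Laplacian of a Cartesian product of two connected graphs, so its graph is connected.

\textbf{3. Block structure.} The sample space splits into three orthogonal subspaces that are invariant under $A$.
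\begin{itemize}
\item The first has the orthonormal basis $O_1\otimes\one/\sqrt M$. In this basis $A$ acts as $H_0^{-1}$, and $Y$ has the component $qO_1^\top\Gamma/\sqrt M$. So $G$ has the component $G_0O_2^\top$.
\item The second consists of the constant vectors. Here $Y$ has no component, because the labels are balanced and centered.
\item The third consists of the vectors with mean zero on every cluster. Here $A\succeq wI$.
\end{itemize}
Since $Y\one=0$, we have $G=GO_2O_2^\top$. Hence $f(BO_2O_2^\top)\le f(B)$ for all $B$, and we may use the columns of $O_2$ as output coordinates. The instance becomes
\[
 H=H_0\oplus H_1,\qquad G=\begin{pmatrix}G_0\\G_1\end{pmatrix},\qquad\|G_1\|_2\le\eta\coloneqq\frac{\|Y\|_2}{\sqrt{\lambda w}} .
\]
For large $w$ we have $\eta<\min(1,\varepsilon/2)$, and so $|g_i-\hat g_i|<\varepsilon$.

\textbf{4. The rank.} Let $B_0$ be the upper block of $B_\star$. Deleting rows does not increase the nuclear norm, so
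\[
 f_0(B^0)\ge f(B_\star)\ge\tfrac12\Tr(B_0^\top H_0B_0)-\langle G_0,B_0\rangle+(1-\eta)\|B_\star\|_*\ge f_0(B_0)-\eta\|B_0\|_* .
\]
Strong convexity of $f_0$ gives $c\|B_0-B^0\|_F^2\le\eta\|B_0\|_*$, with $c>0$ independent of $w$. Thus $B_0\to B^0$ as $w\to\infty$. For large $w$, the block $B_0$ has rank $C-1$, and so does $B_\star$.
\end{proof}

\end{document}
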